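# Exact Gap Between Homogeneous and Heterogeneous Robust Instability Radii of Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when robust instability analysis of a network of identical stable linear agents, subject to independent unweighted multiplicative perturbations, can be reduced to the case of a common perturbation. For every non-nilpotent interconnection matrix, we characterize the worst-case gap between the two robust instability radii over all stable strictly proper agents, with no bound on their order. Among strongly connected networks whose zero eigenvalue, if present, is semisimple, the radii coincide for all agents exactly for sign-coherent rings of rank-one clusters and, up to diagonal similarity, skew-symmetric networks of rank two. For every nonsingular strongly connected network other than a cycle, the gap is the largest possible: for each $\epsilon>0$, some minimum-phase agent has heterogeneous radius below $\epsilon$ and homogeneous radius above $1-\epsilon$. Consequences for frequency weights and genetic regulatory networks are given.

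## I. Introduction

Biological oscillators such as the repressilator [1] work because an equilibrium is unstable. Since their models are inexact, one needs the size of the smallest unmodeled dynamics that stabilizes the equilibrium. This size is the robust instability radius (RIR). Finding it is a minimum-norm strong stabilization problem, which is difficult even for a single-input-single-output (SISO) loop [2].

In a network, each agent has its own perturbation. Hara, Hori, Iwasaki, Kao and Khong [3] obtained the exact RIR for classes of cyclic, rank-one and rank-two networks by reduction to a SISO system. The key step for cycles, originating in [4], is that the heterogeneous radius $\rho_*$ equals the homogeneous radius $\rho_h$. This identity matters because $\rho_h$ depends on the network only through its eigenvalues.

For robust *stability*, the corresponding identity holds for every diagonally normalizable network [5]. It is noted in [6] that this does not carry over to instability in general. It has remained open which networks admit the reduction, and how large its error can be for the others. Heterogeneous static parameters are known to improve stability in many networks [7], [8], but those results do not compare against arbitrary common dynamic perturbations.

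This paper answers both questions. For unweighted multiplicative uncertainty, its contributions are the following.

1. For every non-nilpotent interconnection matrix, we characterize the largest $\rho_h$ compatible with $\rho_*<r$ (Theorem 2).
2. For strongly connected networks, we decide from the principal minors whether this quantity tends to zero with $r$ or is identically one, its trivial upper bound (Theorem 3).
3. If, in addition, the zero eigenvalue is absent or semisimple, we list all networks with $\rho_*=\rho_h$ for every agent (Theorem 4).

These are statements about all agent dynamics. We do not bound the order of the agents that exhibit a gap.

The main tool is a separation theorem for perturbations (Theorem 1). Viewing stabilization as avoidance of values, and using covering maps to study it, are familiar from simultaneous stabilization [9], [10]. The substitution of a high power $z^N$ in our construction comes from the theory of analytic discs [11].

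Section II formulates the problem, and Section III proves the separation theorem. Sections IV and V derive the gap and the classification. Section VI treats weights and full-block perturbations, and Section VII treats genetic networks. Section VIII concludes. Technical lemmas are proved in the appendix.

### Notation

The open unit disc, the unit circle and the open right half plane are denoted by $\mathbb D$, $\mathbb T$ and ORHP. Transfer functions are written in the variable $z=(1-s)/(1+s)$. Thus $\mathcal{RH}_\infty$ consists of the real rational functions without poles in $\overline{\mathbb D}$, and $s=\infty$ corresponds to $z=-1$.

A holomorphic function is *real* if it is real at real points. A *compact family* is a uniformly bounded set of holomorphic functions on $\mathbb D$ that is closed under locally uniform convergence.

The set of nonzero eigenvalues of $A$ is $\Lambda(A)$. For $y\in\mathbb C^n$ we write $Y=\operatorname{diag}(y)$, and $\mathbf 1=(1,\dots,1)$. A matrix $A$ is *strongly connected* if the graph with an edge $u\to v$ for each $A_{uv}\ne0$ is. It is *cyclic* if this graph is a single cycle.

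## II. Problem Formulation

An *agent* is a strictly proper $h\in\mathcal{RH}_\infty$. As in [3], we consider $n$ perturbed agents $h(1+w_m\delta_i)$, with $w_m,\delta_i\in\mathcal{RH}_\infty$, connected through $A\in\mathbb R^{n\times n}$. We say that $M\in\mathcal{RH}_\infty^{n\times n}$ *stabilizes* $h$ if
$$\det(I-h(z)M(z))\ne0\qquad\text{for all }z\in\overline{\mathbb D}.$$
With $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$, the network is internally stable exactly when $(I+w_m\Delta)A$ stabilizes $h$.

The infimum of $\|\Delta\|_\infty$ over stabilizing perturbations is denoted by $\rho_*$ for diagonal $\Delta$, by $\rho_h$ for $\Delta=\delta I$, and by $\rho_f$ for unstructured $\Delta$. Clearly $\rho_f\le\rho_*\le\rho_h$.

**[Assumption 1]:** $A$ is not nilpotent.

**[Assumption 2]:** $w_m=1$, except in Proposition 1.

Without Assumption 1, the nominal network is always stable. Under Assumption 2 we have $\rho_h\le1$, since $\delta=-1$ switches off every agent.

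**Definition 1.** The *gap function* of $A$ is
$$\Psi_A(r):=\sup\{\rho_h(h)\mid h\text{ is an agent with }\rho_*(h)<r\},\qquad 0<r\le1 .$$

Thus $\rho_*=\rho_h$ for all agents if and only if $\Psi_A(r)\le r$ for all $r<1$. At the other extreme, $\Psi_A\equiv1$ means that for every $\epsilon>0$ some agent has $\rho_*<\epsilon$ and $\rho_h>1-\epsilon$.

## III. Separation of Perturbations

**Definition 2.** A matrix function $M$ is *spectrally contained* in $M_0$ if $\Lambda(M(z))\subseteq\Lambda(M_0(z))$ for all $z\in\mathbb D$.

Spectral containment is an obvious reason for $M$ to succeed whenever $M_0$ does. The next theorem shows that it is the only reason, even if $M$ may be chosen after the agent.

**Theorem 1.** *Let $M_0\in\mathcal{RH}_\infty^{n\times n}$, and let $\mathcal K$ be a compact family of $n\times n$ matrix functions. Exactly one of the following holds.*

*(a) Some $M\in\mathcal K$ is spectrally contained in $M_0$.*

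*(b) $M_0$ stabilizes a minimum-phase agent $h$ of relative degree one such that $\det(I-hM)$ has a zero in $\mathbb D$ for every $M\in\mathcal K$.*

To measure containment, let $\chi_{X_0}$ be the characteristic polynomial of $X_0$, and set
$$F(X_0,X):=\big[X\chi_{X_0}(X)\big]^n .$$
This matrix is polynomial in the entries of $X_0$ and $X$. It vanishes exactly when $\Lambda(X)\subseteq\Lambda(X_0)$. The following single-frequency version of the theorem is proved in Appendix A.

**Lemma 1.** *Let $X_0\in\mathbb C^{n\times n}$ and $a\in\mathbb C\setminus\{0\}$ satisfy $\det(I-aX_0)\ne0$, and let $C,\epsilon>0$. There are a polynomial $\kappa$ with $\kappa(0)=0$ and a number $\eta>0$ with the following properties.*

*(i) $\det(I-ae^{\kappa(\xi)}X_0)\ne0$ for $|\xi|\le1$.*

*(ii) Let $k$ be holomorphic on $\mathbb D$ with $|k-ae^\kappa|\le\eta$, let $u\in\mathbb T$, and let $M$ be holomorphic on the ORHP with $\|M\|\le C$. If $\det(I-k(ue^{-\sigma})M(\sigma))$ is either zero-free or identically zero on the ORHP, then $\|F(X_0,M(1))\|<\epsilon$.*

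*Proof of Theorem 1.* Since $\det(I-hM)$ is a product of factors $1-h\lambda$ with $\lambda\in\Lambda(M)$, (a) excludes (b). We assume that (b) fails and prove (a).

Fix $h_0=\gamma/(s+1)=\gamma(1+z)/2$, with $\gamma>0$ so small that $M_0$ stabilizes $h_0$. We first note the following fact.

$(\star)$ If $f$ is a real polynomial and $\det(I-h_0e^fM_0)$ is zero-free on $\overline{\mathbb D}$, then $\det(I-h_0e^fM)$ is zero-free on $\mathbb D$ for some $M\in\mathcal K$.

Indeed, the Taylor polynomials $Q$ of $e^f$ of high degree give minimum-phase agents $h_0Q$ of relative degree one that are stabilized by $M_0$. Since (b) fails, each has a member of $\mathcal K$ with zero-free determinant. Take a limit of these members. The limiting determinant tends to $1$ as $z\to-1$, so it is zero-free by Hurwitz's theorem.

Let $C$ bound $\mathcal K$, and let $B\ge1$ bound $\|F(M_0(z),X)\|$ for $z\in\overline{\mathbb D}$ and $\|X\|\le C$. Fix $0<\epsilon<1/3$.

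*Step 1: Patching over frequencies.* Let $J=\{e^{j\theta}\mid\pi/4\le\theta\le3\pi/4\}$. Apply Lemma 1 at each $\zeta\in J$, with $X_0=M_0(\zeta)$ and $a=h_0(\zeta)$. By continuity and compactness, $J$ can be divided into finitely many closed arcs $J_i$, each with data $(X_i,a_i,\kappa_i,\eta_i)$ from the lemma, such that
$$\det(I-h_0(\zeta)e^{\kappa_i(\xi)}M_0(\zeta))\ne0,\qquad |h_0(\zeta)-a_i|\,|e^{\kappa_i(\xi)}|\le\eta_i/2,$$
$$\|F(M_0(\zeta),X)-F(X_i,X)\|\le\epsilon \tag{1}$$
for $\zeta\in J_i$, $|\xi|\le1$ and $\|X\|\le C$.

Let $J_i'$ be the closed middle half of $J_i$, and let $J'=\bigcup J_i'$. Choose a continuous $\tau:J\to[0,1]$ that equals $1$ on $J'$ and $0$ at the endpoints of every $J_i$. Define $K(\zeta,\xi)=\kappa_i(\tau(\zeta)\xi)$ for $\zeta\in J_i$. Extend $K$ to the conjugate arc by $K(\bar\zeta,\bar\xi)=\overline{K(\zeta,\xi)}$, and by zero to the rest of $\mathbb T$.

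Then $K=\sum_{\nu\ge1}c_\nu(\zeta)\xi^\nu$ is a finite sum with continuous coefficients. Replace each $c_\nu$ by a Fejér mean, which is a Laurent polynomial with real coefficients. For sufficiently accurate means and all $|\xi|\le1$,
$$\det(I-h_0(\zeta)e^{K(\zeta,\xi)}M_0(\zeta))\ne0\qquad(\zeta\in\mathbb T), \tag{2}$$
$$|h_0(\zeta)e^{K(\zeta,\xi)}-a_ie^{\kappa_i(\xi)}|\le\eta_i\qquad(\zeta\in J_i'). \tag{3}$$

*Step 2: Test agents.* For large $N$, $f_N(z):=K(z,z^N)$ is a real polynomial. Set $h_N=h_0e^{f_N}$.

By continuity, (2) remains true for $\zeta$ in some annulus $t\le|\zeta|\le1$ with $t<1$. On $|z|\le t$ we have $f_N\to0$ uniformly. Hence $\det(I-h_NM_0)$ is zero-free on $\overline{\mathbb D}$ for large $N$. By $(\star)$, there is $M_N\in\mathcal K$ such that $\det(I-h_NM_N)$ is zero-free on $\mathbb D$.

*Step 3: An estimate near the boundary.* Put $G_N=F(M_0,M_N)$. We claim that, for large $N$,
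$$\|G_N(\zeta e^{-1/N})\|\le3\epsilon\qquad\text{for all }\zeta\in J'. \tag{4}$$
Suppose that (4) fails at points $\zeta_N$ for infinitely many $N$. By Montel's theorem, along a subsequence,
$$\zeta_N\to\zeta\in J_i',\qquad \zeta_N^N\to u,\qquad M_N(\zeta_Ne^{-\sigma/N})\to M(\sigma)$$
locally uniformly on the ORHP. Moreover, $h_N(\zeta_Ne^{-\sigma/N})\to k(ue^{-\sigma})$, where $k=h_0(\zeta)e^{K(\zeta,\cdot)}$.

By Hurwitz's theorem and (3), Lemma 1(ii) applies and gives $\|F(X_i,M(1))\|<\epsilon$. By (1), $\|G_N(\zeta_Ne^{-1/N})\|$ then has a limit smaller than $2\epsilon$, a contradiction.

*Step 4: Propagation to the interior.* The set $J'$ occupies $1/8$ of $\mathbb T$. For large $N$, the Poisson kernel of the circle of radius $e^{-1/N}$ is at least $1/4$ at points $|z|\le1/2$. Subharmonicity of $\log\|G_N\|$ and (4) therefore give
$$\|G_N(z)\|\le B(3\epsilon)^{1/32}\qquad(|z|\le1/2).$$
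Let $\epsilon\to0$ and take a limit in $\mathcal K$. We obtain $M\in\mathcal K$ with $F(M_0,M)=0$ on $|z|\le1/2$, and hence on $\mathbb D$. This is (a). ∎

**Remark 1.** In every application below, $\mathcal K$ contains the constant $A$. The nominal network formed by the agent in (b) thus has a pole in the ORHP.

## IV. The Exact Gap

Let $U_r=\{y\in\mathbb C^n\mid |y_i-1|<r\text{ for all }i\}$.

**Definition 3.** A *representative* of $A$ on $U_r$ is a real holomorphic function $m:U_r\to\mathbb C$ such that
$$\Lambda(m(y)A)\subseteq\Lambda(YA)\qquad\text{for all }y\in U_r. \tag{5}$$
Its *deviation* is $\sup_{U_r}|m-1|$.

The zero function is always a representative, with deviation one. For a cyclic matrix, the geometric mean used in [3], [4] is another.

**Theorem 2.** *Under Assumptions 1 and 2, $\Psi_A(r)$ is the smallest deviation of a representative of $A$ on $U_r$. Its value is unchanged if only minimum-phase agents of relative degree one are admitted.*

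*Proof. Upper bound.* Let $m$ be a representative, and let a diagonal $\Delta$ with $\|\Delta\|_\infty<r$ stabilize the network. The function $\mu=m(1+\delta_1,\dots,1+\delta_n)$ is real and holomorphic near $\overline{\mathbb D}$. By (5), $\det(I-h\mu A)$ is zero-free on $\overline{\mathbb D}$. The Taylor polynomials of $\mu-1$ of high degree are therefore stabilizing homogeneous perturbations. Hence $\rho_h$ is at most the deviation of $m$.

*Lower bound.* Let $\rho$ be the supremum in Definition 1 over minimum-phase agents of relative degree one. It remains to find a representative of deviation at most $\rho$.

Let $\Delta\in\mathcal{RH}_\infty^{n\times n}$ be diagonal with $\|\Delta\|_\infty<r$. For $\rho'>\rho$, apply Theorem 1 to
$$M_0=(I+\Delta)A,\qquad \mathcal K=\{\mu A\mid\mu\text{ real and holomorphic on }\mathbb D,\ |\mu-1|\le\rho'\}.$$
Alternative (b) contradicts the definition of $\rho$. Letting $\rho'\downarrow\rho$ and using Montel's theorem, we find a real $\mu$ with $|\mu-1|\le\rho$ such that $\mu A$ is spectrally contained in $(I+\Delta)A$. Call $\mu$ a *lift* of $\Delta$. We now assemble a representative from lifts.

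Let $G(y,t)$ be the square-free part of the real polynomial
$$t\prod_{\lambda\in\Lambda(A)}\det(\lambda tI-YA).$$
Its leading coefficient in $t$ is a nonzero constant, and the values of any lift are roots of $G$ at the corresponding $y$. Choose a real $y^0\in U_r$ at which its roots are simple. Let $\varphi:\mathbb D^n\to U_r$ be a coordinatewise real Möbius bijection with $\varphi(0)=y^0$.

On some polydisc $\beta\mathbb D^n$ with $0<\beta<1$, the roots of $G(\varphi(v),\cdot)$ are holomorphic functions $m_k(v)$ with pairwise distinct values. Consider only those $k$ for which $m_k(0)$ is real. These functions $m_k$ are real.

Say that $k$ is *good in the direction* $v\in\mathbb D^n$ if $\xi\mapsto m_k(\xi v)$ extends holomorphically to $\mathbb D$, with values within $\rho$ of $1$ that satisfy (5) at $y=\varphi(\xi v)$.

Suppose that some $k$ is good in every direction. Expand $m_k=\sum_l H_l$ in homogeneous polynomials. Cauchy's estimates give $|H_l|\le1+\rho$ on $\mathbb D^n$, so the series converges locally uniformly there. Its sum, composed with $\varphi^{-1}$, is the required representative.

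Otherwise, each $k$ has a bad direction $v_k$. Choose distinct points $\zeta_k$ on the open upper half of $\mathbb T$. There is a vector Laurent polynomial $V$ with real coefficients such that $V(\mathbb T)\subset\mathbb D^n$ and $V(\zeta_k)=v_k$. To obtain it, take an accurate Fejér mean of a continuous conjugate-symmetric interpolant, and correct the small errors by Lagrange interpolation at the points $\zeta_k,\bar\zeta_k$.

Let $L$ be the degree of $V$. For $N>L$, put
$$\Delta_N(z)=\operatorname{diag}\big(\varphi(z^NV(z))\big)-I .$$
This is real rational and stable, with norm less than $r$, so it has a lift $\mu_N$. Each entry of $z^NV(z)$ has modulus at most $|z|^{N-L}$. Hence
$$\mu_N(z)=m_k(z^NV(z))\qquad\text{for }|z|<\beta^{1/(N-L)},$$
with a single index $k$, and $m_k(0)=\mu_N(0)$ is real.

Pass to a subsequence on which $k$ is fixed, $\zeta_k^N\to u$, and $\mu_N(\zeta_ke^{-\sigma/N})\to\mu(\sigma)$ locally uniformly on the ORHP. The values of $\mu$ are within $\rho$ of $1$ and satisfy (5) at $y=\varphi(ue^{-\sigma}v_k)$. For large $\Re\sigma$, they equal $m_k(ue^{-\sigma}v_k)$.

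By the identity theorem, $\mu$ has period $2\pi j$. It is therefore a holomorphic function of $\xi=ue^{-\sigma}$ that extends $m_k(\xi v_k)$ to $\mathbb D$. So $k$ is good in the direction $v_k$, a contradiction. ∎

## V. Classification of Networks

### A. Networks with Maximal Gap

Define $P(x):=\det(I-\operatorname{diag}(x)A)$. This polynomial is affine in each variable, and its coefficients of degree $k$ are $(-1)^k$ times the principal minors of order $k$. We need two lemmas. The second is proved in Appendix B.

**Lemma 2.** *A representative $m$ of deviation less than one has no zeros and satisfies $m(\mathbf 1)=1$. Moreover, $m(ty)=tm(y)$ for $(t,y)$ near $(1,\mathbf 1)$, and*
$$P\big(y/(\lambda m(y))\big)=0\qquad\text{for all }\lambda\in\Lambda(A),\ y\in U_r. \tag{6}$$

*Proof.* The bound on the deviation excludes zeros, so (6) restates (5). The positive number $m(\mathbf 1)$ maps the finite nonempty set $\Lambda(A)$ into itself by multiplication, so it equals $1$. Finally, $t\mapsto m(ty)/t$ is continuous with values in the finite set $\Lambda(YA)/\lambda$, so it is constant. ∎

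**Lemma 3.** *If $A$ is strongly connected, then $P$ is irreducible over $\mathbb C$, and the set $\{P=0,\ \nabla P=0\}$ has no irreducible component of dimension at least $n-2$.*

**Theorem 3.** *Under Assumptions 1 and 2, let $A$ be strongly connected. Consider the following condition.*

*(R) For some integer $d\ge1$ and some $c\ne0$, $\det(tI-A)=t^{n-d}(t^d-c)$, and every principal minor of $A$ whose order is not a multiple of $d$ vanishes.*

*If (R) fails, then $\Psi_A\equiv1$. If (R) holds, then*
$$\Psi_A(r)=r\sum_{i=1}^n|p_i|+O(r^2)\qquad(r\to0), \tag{7}$$
*where $p_1,\dots,p_n$ are the diagonal entries of the spectral projection of any nonzero eigenvalue of $A$.*

*Proof.* Suppose that $\Psi_A(r)<1$ for some $r$. Theorem 2 gives a representative $m$ as in Lemma 2. Euler's identity gives $\sum_i\partial_im(\mathbf 1)=1$, so $\{m=1\}$ is a smooth hypersurface near $\mathbf 1$.

By (6), each polynomial $P_\lambda(x):=P(x/\lambda)$ with $\lambda\in\Lambda(A)$ vanishes on this hypersurface. These polynomials are irreducible and have constant term $1$, so they all coincide.

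Let $d$ be the greatest common divisor of the degrees occurring in $P$. Comparing coefficients shows that $c:=\lambda^d$ is the same for all $\lambda\in\Lambda(A)$. Since $P(t\mathbf 1)$ is a polynomial in $t^d$, every $d$th root of $c$ is an eigenvalue.

To obtain (R), it remains to show that these eigenvalues are simple. Near $\mathbf 1$, write $P_\lambda=(1-m)W$ with $W$ holomorphic. If $W(\mathbf 1)=0$, then $\{m=1,\ W=0\}$ is nonempty and has dimension at least $n-2$. Both $P_\lambda$ and its gradient vanish on this set, contrary to Lemma 3. Hence $P_\lambda(t\mathbf 1)=(1-t)W(t\mathbf 1)$ has a simple zero at $t=1$, as required.

Conversely, assume (R). Then $P(y/t)$ is a real polynomial in $y$ and $T=t^{-d}$, and it equals $1-cT$ at $y=\mathbf 1$. The implicit function theorem gives a real holomorphic root $T(y)$ with $T(\mathbf 1)=1/c$. For small $r$, the principal branch $m=(cT)^{-1/d}$ is a representative on $U_r$. By Lemma 2, it is the only one of deviation less than one.

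The derivative formula for the simple eigenvalue $\lambda m(y)$ of $YA$ gives $\partial_im(\mathbf 1)=p_i$. Theorem 2 now yields (7). ∎

**Remark 2.** General networks reduce to their strongly connected components $A_k$. Namely, $\Psi_A$ is the minimum of $\Psi_{A_k}$ over the components with $\Lambda(A_k)=\Lambda(A)$, and it equals one if there are none.

Indeed, a representative of such a component is a representative of $A$. Conversely, let $m$ have deviation less than one. For each $\lambda$, the factor of $P$ belonging to some component vanishes identically in (6). Then $m$ depends only on the variables of that component. Since $m$ is nonconstant, the same component serves every $\lambda$.

### B. Networks with No Gap

**Definition 4.** A matrix $A$ is a *ring of $d$ clusters* if there are a partition $C_1,\dots,C_d$ of the nodes and nonzero reals $a_u,b_u$ such that
$$A_{uv}=\begin{cases}a_ub_v&\text{if }u\in C_k\text{ and }v\in C_{k+1}\text{ for some }k\pmod d,\\0&\text{otherwise.}\end{cases}$$
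The ring is *coherent* if $a_ub_u$ has constant sign on each cluster.

For $d=n$, these are the cyclic matrices. For $d=1$, they have rank one. Factoring $A$ through $\mathbb R^d$ gives
$$P(x)=1-\prod_{k=1}^d\sum_{u\in C_k}a_ub_ux_u . \tag{8}$$

**Theorem 4.** *Under Assumptions 1 and 2, let $A$ be strongly connected, with its zero eigenvalue absent or semisimple. Then $\rho_*=\rho_h$ for every agent if and only if*

*(i) $A$ is a coherent ring of clusters, or*

*(ii) $A$ is diagonally similar to a real skew-symmetric matrix of rank two.*

The combinatorial part of the proof is the following lemma, proved in Appendix C.

**Lemma 4.** *Let $A$ be real and strongly connected, of rank $d\ge1$. Suppose that its principal minors of order less than $d$ vanish, and that the nonzero ones of order $d$ share a sign. Then $A$ satisfies (i) or (ii).*

*Proof of Theorem 4. Necessity.* We have $\Psi_A(r)\le r$ for $r<1$, so (R) holds. Semisimplicity gives $\operatorname{rank}A=d$. Thus $P=1-cq$, where $q$ is homogeneous of degree $d$ and $q(\mathbf 1)=1$.

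For each $r<1$, Theorem 2 and (6) give $q=m^d\ne0$ on $U_r$. By homogeneity, $q$ is positive on the open positive orthant. Each coefficient of $q$ is its value at a vector of zeros and ones, and is therefore nonnegative. Lemma 4 now applies.

*Sufficiency.* In both cases there are $c\ne0$ and vectors $v_u\in\mathbb R^d$ such that
$$P(x)=1-c\det S(x),\qquad S(x):=\sum_ux_uv_uv_u^T,\qquad S(\mathbf 1)=I_d .$$

In case (i), this follows from (8). For $u\in C_k$, take $v_u$ along the $k$th coordinate axis, with squared length $a_ub_u/\sum_{v\in C_k}a_vb_v$.

In case (ii), diagonal similarity preserves $P$. We may thus take $A=\alpha(ab^T-ba^T)$ with $a,b$ orthonormal. The Cauchy–Binet formula gives the claim with $d=2$, $v_u=(a_u,b_u)^T$ and $c=-\alpha^2$.

If $e$ is a unit eigenvector of $S(y)$, its eigenvalue is $\sum_uy_u|v_u^Te|^2$, a convex combination of the $y_u$. On $U_1$ we can therefore define
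$$m(y)=\exp\Big(\frac1d\operatorname{tr}\log S(y)\Big),$$
using the principal logarithm. Since $m^d=\det S$, this is a representative.

For $r<1$, the image of the disc $|t-1|\le r$ under the logarithm is convex [3, Appendix A]. It follows that
$$|m(y)-1|\le\max_u|y_u-1|. \tag{9}$$
Theorem 2 gives $\Psi_A(r)\le r$. ∎

For two large classes of networks, there is no intermediate case.

**Corollary 1.** *Under Assumptions 1 and 2, let $A$ be strongly connected.*

*(a) If $A$ is nonsingular, then $\Psi_A\equiv1$ unless $A$ is cyclic.*

*(b) If $A$ is symmetric, then $\Psi_A\equiv1$ unless $A$ has rank one or, after reordering the nodes, $A=\begin{bmatrix}0&ab^T\\ ba^T&0\end{bmatrix}$.*

*In the exceptional cases, $\rho_*=\rho_h$ for every agent.*

*Proof.* Suppose that (R) holds. In (a) we have $d=n$, and Lemma 4 shows that $A$ is cyclic.

In (b) the spectrum is real, so $\operatorname{rank}A=d\le2$. If $d=2$, the diagonal vanishes and the principal minors of order two are $-A_{uv}^2$. Lemma 4 applies, and the real spectrum excludes case (ii).

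All the exceptional matrices are coherent rings, so Theorem 4 gives the last assertion. ∎

**Remark 3.** For rank-one networks, Theorem 2 gives $\Psi_A(r)=\min\{1,r\sum_i|p_i|\}$. This agrees with the factor found in [3]. The rank-two result of [3] imposes conditions on the agent. By Theorem 3 and Remark 2, some such condition is necessary whenever the conjugate eigenvalues are not purely imaginary.

## VI. Weighted and Full-Block Perturbations

With a nonconstant weight, the equivalence for cyclic networks holds only up to a sharp threshold.

**Proposition 1.** *Let $w_m\in\mathcal{RH}_\infty$ be nonzero.*

*(a) For the networks in Theorem 4(i) and (ii), $\rho_*=\rho_h$ whenever $\rho_*<1/\|w_m\|_\infty$.*

*(b) Let $A$ be cyclic with $n\ge2$. For every $r>1/\|w_m\|_\infty$ and every $\rho$ with $0<\rho<\sup_{\mathbb D}|1/w_m|$, some agent has $\rho_*<r$ and $\rho_h\ge\rho$.*

*Proof.* (a) Let $\Delta$ be diagonal and stabilizing, with $\|\Delta\|_\infty<1/\|w_m\|_\infty$. Put $y_i=1+w_m\delta_i$. By (9), $\delta=(m(y)-1)/w_m$ is bounded by $\|\Delta\|_\infty$ on $\mathbb D$. It is meromorphic near $\overline{\mathbb D}$, so it has no poles on $\overline{\mathbb D}$. Its Taylor polynomials of high degree stabilize the network.

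(b) Choose $r'\in(0,r)$ and $\zeta\in\mathbb T$ with $r'|w_m(\zeta)|>1$. Let $\delta_1=r'z^N$ and $\delta_i=0$ for $i>1$, and put $y_1=1+w_m\delta_1$. Along a subsequence with $\zeta^N\to u$,
$$y_1(\zeta e^{-\sigma/N})\to1+r'w_m(\zeta)ue^{-\sigma}.$$
The limit has a simple zero in the ORHP. We can therefore fix $N$ so that $y_1$ has a simple zero in $\mathbb D$.

If $\mu A$ is spectrally contained in $(I+w_m\Delta)A$, then $\mu(\mu^n-y_1)\equiv0$. Since $y_1$ has no holomorphic $n$th root, $\mu\equiv0$. But $1+w_m\delta\not\equiv0$ when $|\delta|\le\rho$. Apply Theorem 1 to the family of all $(1+w_m\delta)A$ with $\delta$ holomorphic and $|\delta|\le\rho$. ∎

Two identical systems can also be far easier to stabilize jointly than separately.

**Proposition 2.** *Let $A=I_2$ and $w_m=1$. For every $\epsilon\in(0,1)$, some agent has $\rho_f\le\epsilon$ and $\rho_*\ge1-\epsilon$.*

*Proof.* Take $\Delta=\epsilon\begin{bmatrix}0&1\\z&0\end{bmatrix}$. If $\operatorname{diag}(\mu_1,\mu_2)$ is spectrally contained in $I+\Delta$, then $\mu_i((\mu_i-1)^2-\epsilon^2z)\equiv0$. Since $z$ has no holomorphic square root, $\mu_i\equiv0$. Apply Theorem 1 to the diagonal functions with $|\mu_i-1|\le1-\epsilon$. ∎

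## VII. A Biological Application

We consider linearized genetic regulatory networks with $w_m=1$. Here $h$ describes gene expression, and $A$ contains the slopes of the regulation functions.

*Redundant genes.* Replace each gene of a repression ring by a group of genes with the same $h$. Let each gene be repressed by a common, positively weighted total of the proteins of the adjacent group. Then $A_{uv}=a_ub_v$ between adjacent groups, with $a_u<0<b_v$, so $A$ is a coherent ring.

By Theorem 4, its RIR equals that of the cyclic network with the same nonzero eigenvalues. For example, the radius $0.391$ reported in [3] for a seven-gene ring is unchanged by any such duplication that preserves the loop gain.

*Additional regulation.* Add one regulatory link, such as autorepression, to a ring of at least two genes. If the link is weak, $A$ remains nonsingular, and Corollary 1 gives $\Psi_A\equiv1$. The reduction to a common perturbation can then be justified only by assumptions on the expression dynamics.

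*A static mismatch.* For three mutually repressing genes, let $A=I-\mathbf 1\mathbf 1^T$, so that $\Lambda(A)=\{-2,1\}$. With $\Delta=\operatorname{diag}(\epsilon,0,0)$ and $0<\epsilon<1$, the eigenvalues of $(I+\Delta)A$ are
$$1\qquad\text{and}\qquad\big(-1\pm\sqrt{9+8\epsilon}\big)/2 .$$
No two of these have ratio $-2$, so no nonzero multiple of $A$ is spectrally contained in $(I+\Delta)A$.

By Theorem 1, there is an agent for which this constant change in one gene stabilizes the network, while no common dynamic perturbation of norm at most $1-\epsilon$ does. We do not claim such a gap for the second-order kinetics used in [3].

## VIII. Conclusion

For unweighted multiplicative uncertainty, we characterized the worst-case gap between the homogeneous and heterogeneous RIRs. Among strongly connected networks whose zero eigenvalue is absent or semisimple, the gap vanishes exactly for coherent rings and diagonally scaled skew-symmetric matrices of rank two.

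Two questions remain. For a defective zero eigenvalue, Theorem 2 gives a criterion for equality but not an explicit list. The least agent order needed to produce a prescribed gap is also unknown.

## Appendix

### A. Proof of Lemma 1

We first prove a limiting version of the lemma.

**Lemma 5.** *Let $E\subset\mathbb C$ be finite, with $0\in E$ and $|E|\ge2$, and let $\Phi:\mathbb D\to\mathbb C\setminus E$ be a universal covering map. Let $u\in\mathbb T$, and let $M$ be bounded and holomorphic on the ORHP. If $\det(I-\Phi(ue^{-\sigma})M(\sigma))$ is zero-free, then $1/\lambda\in E$ for all $\sigma$ and all $\lambda\in\Lambda(M(\sigma))$.*

*Proof.* The deck group $\Gamma$ is a finitely generated Fuchsian group with limit set $\mathbb T$. Every limit point of such a group is either a parabolic fixed point or a nontangential limit of a sequence $\gamma_l(0)$ with $\gamma_l\in\Gamma$ [12]. There are only countably many parabolic fixed points.

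Together with Fatou's theorem, this shows that for almost every $\theta$, $M$ has a nontangential limit $X$ at $j\theta$, and some sequence $\gamma_l(0)$ tends nontangentially to $ue^{-j\theta}$.

Fix such a $\theta$. The hyperbolic distance from $\gamma_l(\xi)$ to $\gamma_l(0)$ does not depend on $l$. Hence $\gamma_l(\xi)\to ue^{-j\theta}$ nontangentially, uniformly on compact subsets of $\mathbb D$. On each compact subdisc and for large $l$, write $\gamma_l(\xi)=ue^{-\sigma_l(\xi)}$ with $\sigma_l$ holomorphic and near $j\theta$.

Since $\Phi\circ\gamma_l=\Phi$, the functions $\det(I-\Phi(\xi)M(\sigma_l(\xi)))$ are zero-free. They converge to $\det(I-\Phi(\xi)X)$, which is not identically zero. By Hurwitz's theorem, all zeros of $x\mapsto\det(I-xX)$ lie in $E$.

The bounded holomorphic function $\big[M\prod_{e\in E}(I-eM)\big]^n$ thus has zero boundary values almost everywhere. It vanishes identically, which proves the lemma. ∎

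We now prove Lemma 1. By compactness, there is $R>|a|$ such that $\|F(X_0,X)\|<\epsilon$ whenever $\|X\|\le C$ and $\Lambda(X)\subseteq\Lambda(X_0)\cup\{1/R\}$. Put
$$E=\{0,R\}\cup\{1/\lambda\mid\lambda\in\Lambda(X_0)\},$$
and choose the covering $\Phi$ with $\Phi(0)=a$.

Let $t_l\uparrow1$. Take Taylor polynomials $\kappa_l$ of $\log(\Phi(t_l\xi)/a)$, with $\kappa_l(0)=0$, so accurate that $ae^{\kappa_l}$ omits $E$ on $\overline{\mathbb D}$ and converges locally uniformly to $\Phi$. Each $\kappa_l$ satisfies (i).

Suppose that (ii) fails for $(\kappa,\eta)=(\kappa_l,1/l)$ for every $l$, with witnesses $k_l,u_l,M_l$. Along a subsequence, $k_l\to\Phi$, $u_l\to u$ and $M_l\to M$, and $\|F(X_0,M(1))\|\ge\epsilon$.

The limiting determinant is not identically zero, because $\Phi(ue^{-\sigma})$ takes values of modulus less than $1/C$. Hence the approximating determinants are zero-free for large $l$, and so is their limit. Lemma 5 gives $\Lambda(M(1))\subseteq\Lambda(X_0)\cup\{1/R\}$, contradicting the choice of $R$. ∎

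### B. Proof of Lemma 3

For strongly connected $A$, the polynomial
$$\det(\operatorname{diag}(x)-A)=x_1\cdots x_nP(1/x_1,\dots,1/x_n)$$
is irreducible [13, Theorem 5.2]. Nonconstant factors of $P$ would involve disjoint sets of variables and have nonzero constant terms. They would give a factorization of this polynomial, so $P$ is irreducible.

The second assertion follows from the stronger result of [14]. We include a direct proof. Suppose that $Z$ is an irreducible component of $\{P=0,\ \nabla P=0\}$ of dimension at least $n-2$. Fix $i$, and write $P=P_0+x_iP_1$ with $P_0,P_1$ independent of $x_i$.

If $P_1=0$, then $Z$ is invariant under translation in $x_i$. Otherwise, $P_0$ and $P_1$ are coprime, so the cylinder $\{P_0=P_1=0\}$ has dimension at most $n-2$. It contains $Z$, so $Z$ is one of its components and is again invariant. This holds for every $i$, which forces $Z=\mathbb C^n$, a contradiction. ∎

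### C. Proof of Lemma 4

By (8), any ring of clusters satisfying the sign hypothesis is coherent. Also, $A$ has no zero row or column. This settles the case $d=1$.

Let $d=2$. Write $A_{uv}=\ell_u^Tr_v$ with nonzero $\ell_u,r_v\in\mathbb R^2$. Since the diagonal vanishes, $A_{uv}=e_u\det(r_u,r_v)$ for nonzero reals $e_u$. The principal minors of order two are $e_ue_v\det(r_u,r_v)^2$.

If the $r_u$ lie on exactly two lines, then $A$ is a ring of two clusters. Otherwise, for any $u,v$ there is a vector $r_t$ parallel to neither $r_u$ nor $r_v$. The sign hypothesis then shows that all $e_u$ have one sign. Conjugation by $\operatorname{diag}(\sqrt{|e_u|})$ makes $A$ skew-symmetric.

Let $d\ge3$. A shortest directed cycle has no further edges among its nodes, so its principal minor is nonzero. Its length is therefore $d$. Label its nodes $1,\dots,d$ modulo $d$, and put $\alpha_i=A_{i,i+1}$. The corresponding submatrix is invertible and $A$ has rank $d$, so
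$$A_{uv}=\sum_{i=1}^d A_{u,i+1}A_{iv}/\alpha_i . \tag{10}$$

For a node $v$ outside the cycle, let $I_v$ and $O_v$ be its in-neighbors and out-neighbors on the cycle. Both sets are nonempty by (10). Since no cycle is shorter than $d$,
$$k-i\in\{1,2\}\pmod d\qquad\text{for all }i\in I_v,\ k\in O_v. \tag{11}$$

Suppose that $i\in I_v$ and $i+1\in O_v$. Since $A_{vv}=0$, (10) gives a second such index $i'\ne i$. By (11), both $i'-i$ and $i-i'$ equal $1$ modulo $d$. This is impossible for $d\ge3$.

Hence every difference in (11) equals $2$, so $I_v=\{k-1\}$ and $O_v=\{k+1\}$ for a single $k$. Place $v$ in the cluster of node $k$. Formula (10) shows that $A$ is a ring of $d$ clusters. ∎
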